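\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cl}{\mathbf{c}}
\newcommand{\Lab}{\mathbf{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}

\title{Tight Multiplicative Bounds for Truncated Max-of-Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated max-of-convex models (TMCM) are high-order random fields in which a clique of at most $C$ variables pays for its $m$ largest label distances, each truncated at $M$. Pansari and Kumar gave multiplicative bounds of $O(mC)$ for the linear distance and, when $m=1$, of $O(C\sqrt M)$ for the quadratic distance. We show that the relevant parameter is the ratio $\kappa=C/m$. Using a polynomial-time algorithm based on $st$-{\sc mincut}, we obtain $\kappa+O(1)$ for the linear distance and $\kappa+O(\sqrt M)$ for the quadratic distance, for all $m$. Under the Unique Games Conjecture, we also determine how far the best possible bound lies above $\kappa$. For every convex distance with $d(1)=1$ and every $M\ge4$, it equals $\kappa$ if and only if $\kappa\ge2M$. It is $\kappa+\Theta(1)$ for the linear distance when $\kappa\le M$, and $\kappa+\Theta(M/\kappa)$ for the quadratic distance when $\max\{8,2\sqrt M\}\le\kappa\le M$.
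\end{abstract}

\section{Introduction}

Truncated max-of-convex models (TMCM) were introduced by Pansari and Kumar~\cite{PK} to express smoothness over large groups of pixels. The labels of a clique are sorted and paired from the outside in. Each of the first $m$ pairs pays a convex distance, truncated at $M$. A larger $m$ makes the model more tolerant of variables that were placed in the wrong clique.

Energy minimization for TMCM is NP-hard, so algorithms are compared by their multiplicative bounds. The bounds of~\cite{PK} multiply the largest clique size $C$ by $m$ for the linear distance, and by $\sqrt M$ for the quadratic distance. They suggest that both robustness and curvature make inference in large cliques much less accurate.

We show that neither does. The bound can be made to \emph{decrease} with $m$, and the distance function contributes only an additive term. Table~\ref{tab:bounds} lists the results in terms of $\kappa=C/m$. For example, the experiments of~\cite{PK} include the linear distance with $C=100$, $m=5$ and $M=10$. Their analysis, at their interval length $M$, gives $3mC/2=750$. We obtain $20$, and show that $20$ is optimal.

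\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Distance & Bound in~\cite{PK} & Our bound & Best possible bound\\
\midrule
linear & $O(mC)$ & $\max\{\kappa+2,14\}$ & $\kappa+\Theta(1)$ if $\kappa\le M$\\
quadratic & $O(C\sqrt M)$, $m=1$ & $\kappa+O(\sqrt M)$ & $\kappa+\Theta(M/\kappa)$ if $\max\{8,2\sqrt M\}\le\kappa\le M$\\
any, $M\ge4$ & none & $\max\{\kappa,2M\}$ & $\kappa$ if and only if $\kappa\ge2M$\\
\bottomrule
\end{tabular}
\caption{\footnotesize\em Multiplicative bounds for TMCM. Our upper bounds are unconditional, and they attain the last column. The lower bounds assume the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$.}
\label{tab:bounds}
\end{table}

The additive term comes from an interaction between the clique size and the convex distance. To handle smooth cliques within a factor $\kappa$, an algorithm has to treat labels up to about $M/\kappa$ apart as a unit. Doing so makes every discontinuity more expensive, by about $d(M/\kappa)$, where $d$ is the convex distance. We prove that every efficient algorithm pays this price. Proposition~\ref{prop:tight} states the resulting upper and lower bounds for an arbitrary convex distance.

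\section{Related Work}

For pairwise truncated convex models, Gupta and Tardos~\cite{GT} analyzed local search over label intervals by means of a randomly shifted partition. Chekuri et al.~\cite{CKNZ} obtained the bounds $2+\sqrt2$ (linear) and $O(\sqrt M)$ (quadratic) by linear programming. Kumar, Veksler and Torr~\cite{KVT} matched them with the range expansion algorithm. We use the same moves and the same shifted partition.

Among high-order models, the $P^n$ Potts model~\cite{KKT} and its robust version~\cite{KLT} admit expansion moves. Gould et al.~\cite{GAK} gave bounds for high-order expansion that are proportional to the clique size. Parsimonious labeling~\cite{DK} covers the linear TMCM with $m=1$, with a bound that grows with the number of labels. The closest work is~\cite{PK}, whose bounds are the best we know of for TMCM, and whose graph for the untruncated potential we reuse. For the linear distance with $m=1$, its appendix already states the constant $(C+2+\sqrt{C^2+4})/2=C+1+O(1/C)$. In that case our main contribution is the lower bound. Our algorithm differs from that of~\cite{PK} in using shorter intervals and in descending on an auxiliary objective. The general idea of such an objective is known as non-oblivious local search~\cite{KMSV}.

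On the negative side, Ene and Vondr\'ak~\cite{EV} and Mirzakhani and Vondr\'ak~\cite{MV} proved a Unique Games hardness of $C-1-\varepsilon$ for hypergraph labeling. This readily gives $(C-1)/m-\varepsilon$ for TMCM. Their instances treat all pairs of labels alike, so they cannot detect the contribution of the convex distance. Our instances borrow their cliques, whose members extend a common base by one label each, and add groups of nearby labels. To pass from a gap instance to hardness we follow Manokaran et al.~\cite{MNRS} and Ene, Vondr\'ak and Wu~\cite{EVW}. A proof of Khot's Unique Games Conjecture~\cite{Khot} has recently been announced~\cite{OAI}. We keep the conjecture as an explicit hypothesis.

\section{Truncated Max-of-Convex Models}

\paragraph{Energy Function.} Let $\mathcal V$ be a set of variables and $\Lab=\{1,\dots,h\}$ the label set. Let $d:\Z\to\mathbb R$ be even and convex, with $d(0)=0$ and $d(1)>0$. For $M>0$ write $\tau=\min\{d,M\}$. By rescaling we may assume $d(1)=1\le M$, because for $M<d(1)$ the function $\tau$ is a multiple of $\min\{d,d(1)\}$. Convexity then gives $d(y)\ge|y|$. All numerical data are rational.

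A clique $\cl\subseteq\mathcal V$ has size $c$ with $2m\le c\le C$, so $\kappa=C/m\ge2$. For $\x\in\Z^{\cl}$ with sorted entries $p_1(\x)\le\dots\le p_c(\x)$, define
\[
g_i(\x)=p_{c-i+1}(\x)-p_i(\x),\qquad
\theta(\x)=\sum_{i=1}^m\tau(g_i(\x)),\qquad
\psi(\x)=\sum_{i=1}^m d(g_i(\x)).
\]
Given unary potentials $\theta_a\ge0$ and clique weights $\omega_\cl\ge0$, the energy of $\x\in\Lab^{\mathcal V}$ is
\[
E(\x)=U(\x)+P(\x),\qquad U(\x)=\sum_a\theta_a(x_a),\qquad P(\x)=\sum_\cl\omega_\cl\,\theta(\x_\cl).
\]
An algorithm has \emph{multiplicative bound} $\alpha$ if its output $\hat\x$ always satisfies $E(\hat\x)\le U(\x^*)+\alpha P(\x^*)$, where $\x^*$ minimizes $E$. Such an algorithm is in particular an $\alpha$-approximation.

\paragraph{Robustness.} Changing one label can alter all $m$ pairs. Nevertheless, it costs at most one truncated distance.

\begin{lemma}\label{lem:lip}
For any truncation factor $M\ge0$, if $\x,\x'\in\Z^\cl$ differ in at most $k$ entries, then $\theta(\x')\le\theta(\x)+kM$.
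\end{lemma}
\begin{proof}
It suffices to take $k=1$. For $2\le i\le m$ we have $p_i(\x')\ge p_{i-1}(\x)$ and $p_{c-i+1}(\x')\le p_{c-i+2}(\x)$. Hence $g_i(\x')\le g_{i-1}(\x)$. The remaining term $\tau(g_1(\x'))$ is at most $M$.
\end{proof}

\section{Optimization via Range Expansion}

Fix an interval length $h'\ge1$ such that
\[
D:=d(h'-1)\le M.
\]
Algorithm~\ref{alg} keeps a labeling $\hat\x$ together with a \emph{charge} for each variable of each clique. The charges divide the cost of a clique among its variables, so that a variable that has already been paid for as an outlier can move again for free. They define an objective $F\ge E(\hat\x)$. In each round, the algorithm minimizes an overestimate $F'$ of the value of $F$ after a move. Subsection~\ref{sec:over} defines $F$ and $F'$, and subsection~\ref{sec:graph} reduces the minimization to $st$-{\sc mincut}.

\begin{algorithm}
\caption{Range expansion with charges.}\label{alg}
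\begin{algorithmic}[1]
\STATE Choose any labeling $\hat\x$ and set every charge to $M$.
\FOR{the number of rounds specified in Appendix~\ref{app:main}}
\STATE For each interval $I$ of $h'$ consecutive integers that meets $\Lab$, find a move for $I$ minimizing $F'$.
\STATE Apply the best of these moves to $\hat\x$, and update the charges using Proposition~\ref{prop:over}.
\ENDFOR
\STATE Return $\hat\x$.
\end{algorithmic}
\end{algorithm}

\subsection{Overestimation of the Energy Function}\label{sec:over}

\paragraph{Charges.} Each clique $\cl$ has its own charges $e_a\in[0,M]$, $a\in\cl$. They are \emph{valid} for $\hat\x$ if, for every $R\subseteq\cl$ and every $\x\in\Z^\cl$ that agrees with $\hat\x_\cl$ outside $R$,
\begin{equation}\label{eq:valid}
\theta(\x)\le M|R|+\sum_{a\in\cl\setminus R}e_a .
\end{equation}
The initial charges are valid since $\theta\le mM\le cM$. Define
\[
\Phi_\cl=\min\Big\{mM,\sum_{a\in\cl}e_a\Big\},\qquad F=U(\hat\x)+\sum_\cl\omega_\cl\Phi_\cl .
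\]
Taking $R=\emptyset$ in~\eqref{eq:valid} shows that $E(\hat\x)\le F$.

\paragraph{Moves.} A move for $I=\{f,\dots,l\}$ consists of a set $S\subseteq\mathcal V$ and labels $z_a\in I\cap\Lab$ for $a\in S$. The resulting labeling $\x'$ equals $\z$ on $S$ and $\hat\x$ elsewhere. By convention, $z_a=f$ for $a\notin S$. For a clique $\cl$, put $k=|S\cap\cl|$ and $\gamma_\cl=c/(c-m+1)\le2$, and define
\begin{equation}\label{eq:over}
\Phi'_\cl=\min\Big\{Mk+\sum_{a\in\cl\setminus S}e_a,\ \ mM,\ \ M(c-k)\Big\}+\gamma_\cl\,\psi(\z_\cl),
\qquad F'=U(\x')+\sum_\cl\omega_\cl\Phi'_\cl .
\end{equation}
If $k=0$ then $\Phi'_\cl=\Phi_\cl$. In particular, the empty move has $F'=F$.

\begin{proposition}\label{prop:over}
Given valid charges for $\hat\x$ and a move, one can efficiently compute valid charges for $\x'$ whose objective $F$ is at most $F'$. (Proof in Appendix~\ref{app:over}.)
\end{proposition}

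It follows that $F$ never increases during the algorithm.

\subsection{Graph Construction}\label{sec:graph}

\paragraph{Representing Unary Potentials.} We use the chains of Ishikawa~\cite{Ish}, with source $\mathsf s$ and sink $\mathsf t$. Variable $a$ has vertices $V^a_f,\dots,V^a_l$, and we write $V^a_{l+1}=\mathsf t$. The arc $(\mathsf s,V^a_f)$ has capacity $\theta_a(\hat x_a)$. The arc $(V^a_u,V^a_{u+1})$ has capacity $\theta_a(u)$, or $\infty$ if $u\notin\Lab$. The reverse arcs have infinite capacity. Finite cuts of the chains correspond to moves: $V^a_u$ is on the source side exactly when $a\in S$ and $z_a\ge u$. The chains contribute $U(\x')$ to the cut.

\paragraph{Representing Clique Potentials.} We need a single gadget, of the kind used in~\cite{KLT,PK}. It is specified by $u,v\in I$ and non-negative numbers $\beta,\beta_0,(\beta_a)_{a\in\cl}$. It has two new vertices $W,W'$, and arcs $(\mathsf s,W)$, $(V^a_v,W)$, $(W,W')$, $(W',V^a_u)$ of capacities $\beta_0$, $\beta_a$, $m\beta$, $\beta$ respectively. Minimizing over the four placements of $W$ and $W'$ gives
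\[
\min\Big\{\beta_0+\sum_{a:\,V^a_v\text{ on source side}}\beta_a,\ \ m\beta,\ \ \beta\cdot\#\{a:V^a_u\text{ on sink side}\}\Big\}.
\]
With $u=v=f$, $\beta=M$, $\beta_0=\sum_ae_a$ and $\beta_a=M-e_a$, this is the minimum in~\eqref{eq:over}.

To represent $\psi$, let $r_1=d(1)$ and $r_j=d(j)-2d(j-1)+d(j-2)\ge0$ for $j\ge2$. Then $d(p'-p)=\sum_{p\le u<v\le p'}r_{v-u}$ for $p\le p'$. Counting the indices $i\le m$ with $p_i(\z_\cl)\le u$ and $p_{c-i+1}(\z_\cl)\ge v$, we get
\[
\psi(\z_\cl)=\sum_{f\le u<v\le l}r_{v-u}\min\big\{\#\{a\in\cl:z_a\ge v\},\ m,\ \#\{a\in\cl:z_a\le u\}\big\}.
\]
Each summand is the gadget for the pair $u+1,v$, with $\beta_0=0$ and $\beta=\beta_a=r_{v-u}$. Scaling the gadgets by $\omega_\cl$ or $\omega_\cl\gamma_\cl$ proves the following.

\begin{proposition}\label{prop:graph}
A move for $I$ that minimizes $F'$ can be found by one $st$-{\sc mincut} computation on a graph with $O(h'|\mathcal V|+h'^2\sum_\cl|\cl|)$ arcs.
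\end{proposition}

\subsection{Multiplicative Bounds}

Define
\begin{equation}\label{eq:alpha}
\rho=\max\Big\{4,\frac M{h'}\Big\},\qquad
\alpha_{h'}=\max\Big\{\kappa+(\kappa+2)\frac{D}{2M},\ \ 2\rho\Big(1+\frac{2D}M\Big)+2\min\{D,1\}\Big\}.
\end{equation}
The first term pays for cliques in which all $m$ pairs are far apart. The second pays for all other cliques, and it depends on neither $C$ nor $m$.

Fix a labeling $\x$. For each interval $I$ of $h'$ consecutive integers, consider the move that assigns the label $x_a$ to every variable with $x_a\in I$. Let $\Phi'_\cl(I)$ and $F'(I)$ be the values of~\eqref{eq:over} for this move.

\begin{lemma}\label{lem:clique}
For every clique and all charges in $[0,M]$,
\[
\frac1{h'}\sum_I\big(\Phi'_\cl(I)-\Phi_\cl\big)\le\alpha_{h'}\,\theta(\x_\cl)-\Phi_\cl .
\]
(Proof in Appendix~\ref{app:clique}.)
\end{lemma}

Summing over the cliques shows that some move makes progress until the following guarantee holds.

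\begin{proposition}\label{prop:main}
For every convex distance, every $m$, and every $h'$ with $d(h'-1)\le M$, Algorithm~\ref{alg} runs in time polynomial in $h'$ and the input size, and its output satisfies
\[
E(\hat\x)\le U(\x)+\alpha_{h'}P(\x)\qquad\text{for all }\x\in\Lab^{\mathcal V}.
\]
(Proof in Appendix~\ref{app:main}.)
\end{proposition}

The choice $h'=1$ gives $\max\{\kappa,2M,8\}$. For the two standard distances we obtain the following bounds.

\begin{proposition}\label{prop:linear}
For $d(y)=|y|$, a suitable $h'$ gives the multiplicative bound $\max\{\kappa+2,14\}$. If $\kappa\ge13$, it gives $\kappa+1+7/(\kappa-5)$.
\end{proposition}
\begin{proof}
Take $h'=\lceil M/\rho_0\rceil$ with $\rho_0=\max\{4,(\kappa-5)/2\}$. Then $\rho\le\rho_0$ and $D/M\le1/\rho_0$. Hence $\alpha_{h'}\le\max\{\kappa+(\kappa+2)/(2\rho_0),\,2\rho_0+6\}$, which gives both claims.
\end{proof}

\begin{proposition}\label{prop:quad}
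For $d(y)=y^2$, let $K=\max\{\kappa,2\sqrt M,8\}$. Then $h'=\lceil2M/K\rceil$ gives the multiplicative bound $K+8M/K+2=\kappa+O(\sqrt M)$.
\end{proposition}
\begin{proof}
We have $\rho\le K/2$ and $D/M\le4M/K^2\le1$. The two terms in~\eqref{eq:alpha} are therefore at most $K+4M/K$ and $K+8M/K+2$.
\end{proof}

\section{Tightness of the Bounds}

Throughout this section and its appendices, we assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Fix $d,M,m,C$. Let $\alpha^*$ be the infimum of the multiplicative bounds of polynomial-time algorithms, with the number of labels as part of the input. Our lower bounds hold even for ordinary approximation algorithms, and even when each unary potential only restricts its variable to a list of labels.

\paragraph{Fractional Labelings.} A \emph{template} consists of a finite set $A$, a rational distribution $\mu_a$ on $\Lab$ for each $a\in A$, and finitely many \emph{tests}. Test $j$ applies a potential $\vartheta_j$ to a tuple of elements of $A$. The potential is either $\theta$ on $C$ arguments, or $\tau(x-x')$ on two arguments. Each test comes with a rational distribution $\nu_j$ on tuples of labels, whose marginals are the corresponding $\mu_a$.

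\begin{lemma}\label{lem:round}
If TMCM has a polynomial-time $\alpha$-approximation, then every template admits a random map $\phi:A\to\Lab$, with $\phi(a)$ always in the support of $\mu_a$, such that $\Ex\,\vartheta_j(\phi)\le\alpha\,\Ex_{\nu_j}\vartheta_j$ for every test $j$. (Proof in Appendix~\ref{app:round}.)
\end{lemma}

\paragraph{The Lower Bound.} We apply the lemma to uniform distributions on large sets of labels. The labels come in widely separated groups of diameter $s$. Pairwise tests force $\phi$ to select a group under nearly the same circumstances whether the set contains its first label or its last. When the set contains both, $\phi$ must give up one of them. A clique test detects this extra change of label in $C$ groups at once.

\begin{proposition}\label{prop:hard}
For every convex distance and every integer $s\ge1$,
\[
\alpha^*\ge\kappa+\frac{\kappa\,\tau(s)}{4M}\max\Big\{0,\,1-\frac{\kappa s}{2M}\Big\}.
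\]
(Proof in Appendix~\ref{app:hard}.)
\end{proposition}

Combining this with the algorithm gives our main result.

\begin{proposition}\label{prop:tight}
The best possible multiplicative bound satisfies the following.
\begin{enumerate}
\item[(i)] For every convex distance and $M\ge4$, we have $\alpha^*=\kappa$ if and only if $\kappa\ge2M$.
\item[(ii)] For every convex distance, if $\kappa\ge8$ and $d(\lfloor2M/\kappa\rfloor)\le M$, then
\[
\frac{\kappa}{8M}\,d\big(\lfloor M/\kappa\rfloor\big)\ \le\ \alpha^*-\kappa\ \le\ \frac{4\kappa}{M}\,d\big(\lfloor2M/\kappa\rfloor\big).
\]
\item[(iii)] For $d(y)=|y|$ and $\kappa\le M$, we have $\kappa+\frac1{16}\le\alpha^*\le\max\{\kappa+2,14\}$.
\item[(iv)] For $d(y)=y^2$ and $\max\{8,2\sqrt M\}\le\kappa\le M$, we have $\kappa+\frac{M}{32\kappa}\le\alpha^*\le\kappa+\frac{10M}{\kappa}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), take $h'=1$ in Proposition~\ref{prop:main} and $s=1$ in Proposition~\ref{prop:hard}.

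For the other lower bounds take $s=\lfloor M/\kappa\rfloor$. If $s=0$, only $\alpha^*\ge\kappa$ is claimed. Otherwise $M/(2\kappa)\le s\le M/\kappa$ and $\tau(s)=d(s)$, so Proposition~\ref{prop:hard} gives $\alpha^*-\kappa\ge\kappa d(s)/(8M)$, as required.

The upper bounds in (iii) and (iv) follow from Propositions~\ref{prop:linear} and~\ref{prop:quad}. For (ii) take $h'=\lceil2M/\kappa\rceil$. Then $D\le d(\lfloor2M/\kappa\rfloor)$ and $\rho\le\kappa/2$, so $\alpha_{h'}\le\kappa+2\kappa D/M+2\min\{D,1\}$. If $D>0$, then $h'\ge2$ and $\kappa D/M\ge2(h'-1)/h'\ge1$. In all cases, $\alpha_{h'}\le\kappa+4\kappa D/M$.
\end{proof}

\section{Discussion}

The accuracy of inference in a TMCM with large cliques is governed by $C/m$, and the convex distance matters only at the scale $mM/C$. Range expansion with intervals of that length attains the optimal leading term, and in the ranges of Proposition~\ref{prop:tight}(iii) and (iv) it attains the second-order term up to a constant factor. We have not determined that constant. For the quadratic distance with $\kappa=o(\sqrt M)$, our upper bound is $O(\sqrt M)$, and we do not prove a matching lower bound. Our constants are not tuned for very small cliques and do not improve on the pairwise ones. We have not evaluated the algorithm experimentally.

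\appendix

\section{Proof of Proposition~\ref{prop:over}}\label{app:over}

Fix a clique, and write $S$ for $S\cap\cl$. We give two updates, each of which is valid for $\x'$. To check~\eqref{eq:valid}, let $\x$ agree with $\x'_\cl$ outside $R$.

\paragraph{Update 1.} Set $e'_a=M$ on $S$ and $e'_a=e_a$ elsewhere. Since $\x$ agrees with $\hat\x_\cl$ outside $R\cup S$,
\[
\theta(\x)\le M|R\cup S|+\sum_{a\notin R\cup S}e_a=M|R|+\sum_{a\notin R}e'_a .
\]
The new charges sum to $Mk+\sum_{a\notin S}e_a$.

\paragraph{Update 2.} Set $e'_a=\psi(\z_\cl)/(c-m+1)$ on $S$ and $e'_a=M$ elsewhere. These charges lie in $[0,M]$, because $\psi(\z_\cl)\le mD\le(c-m+1)M$. Let $R'=R\cup(\cl\setminus S)$. The right-hand side of~\eqref{eq:valid} equals
\[
M|R'|+\frac{c-|R'|}{c-m+1}\,\psi(\z_\cl).
\]
If $|R'|\ge m$, this is at least $mM\ge\theta(\x)$. Otherwise it is at least $M|R'|+\theta(\z_\cl)$. That is at least $\theta(\x)$ by Lemma~\ref{lem:lip}, since $\x$ agrees with $\z_\cl$ outside $R'$. The new charges sum to at most $M(c-k)+\gamma_\cl\psi(\z_\cl)$.

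\medskip
Choose the update with the smaller sum. The new $\Phi_\cl$ is at most each of the two sums, and at most $mM$. Hence it is at most $\Phi'_\cl$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:clique}}\label{app:clique}

We drop the subscript $\cl$, and write $p_i,g_i$ for $p_i(\x),g_i(\x)$. For the move associated with $I$, let $k_I$ be the number of variables of the clique that move, $\z^I$ the vector $\z$, and $\mu_I$ the minimum in~\eqref{eq:over}. Thus $\Phi'(I)=\mu_I+\gamma\psi(\z^I)$. Since $g_i(\z^I)\le p_{c-i+1}(\z^I)-\min I$, we have
\begin{equation}\label{eq:psi}
\psi(\z^I)\le\sum_{a:\,x_a\in I}d(x_a-\min I),\qquad \psi(\z^I)\le D\min\{k_I,m\}.
\end{equation}
The intervals of length $h'$ fall into $h'$ partitions $\Gamma_1,\dots,\Gamma_{h'}$ of $\Z$. Put
\[
G_r=\Phi+\sum_{I\in\Gamma_r}\big(\Phi'(I)-\Phi\big),
\]
where intervals with $k_I=0$ contribute zero. We must show that the average of $G_r$ over $r$ is at most $\alpha_{h'}\theta(\x)$.

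\paragraph{Case I: $g_m>M$.} Here $\theta(\x)=mM$. We claim that
\[
\Phi+\sum_{I\in\Gamma_r}(\mu_I-\Phi)\le cM .
\]
If $\Phi=mM$, every summand is non-positive and the claim follows. Otherwise $\Phi=\sum_ae_a$. Then $\mu_I-\Phi\le\sum_{a:\,x_a\in I}(M-e_a)$, and these bounds add up to $cM-\Phi$.

As $r$ varies, the offset of $x_a$ in its interval takes each value in $\{0,\dots,h'-1\}$ once. By convexity, the average of $d$ over these values is at most $D/2$. By~\eqref{eq:psi}, the average of $G_r$ is therefore at most
\[
cM+\frac{\gamma cD}2=\Big(\frac cm+\frac{\gamma c}m\cdot\frac D{2M}\Big)\theta(\x).
\]
With $t=c/m\in[2,\kappa]$ we have $\gamma c/m\le t^2/(t-1)\le t+2$. This gives the first term of~\eqref{eq:alpha}.

\paragraph{Case II: $g_m\le M$.} Define $n_I=\min\{m,c-k_I\}$ if $p_m\in I$, and $n_I=\min\{m,k_I\}$ otherwise.

Suppose that $p_m\notin I$. Then $\mu_I-\Phi\le Mn_I$, because $\mu_I\le\Phi+Mk_I$ and $\mu_I\le mM$. Also $\psi(\z^I)\le Dn_I$ by~\eqref{eq:psi}.

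Suppose that $p_m\in I$. Then $\mu_I\le Mn_I$. Let $\bar\z$ be obtained from $\x$ by moving each entry to the nearest point of $I$. This map preserves order and does not increase distances, so
\[
\psi(\bar\z)\le\sum_{i=1}^m\min\{d(g_i),D\}\le\min\{D,1\}\,\theta(\x).
\]
Here we used that either $D=0$ or $1\le D\le M$. The vectors $\bar\z$ and $\z^I$ differ in at most $c-k_I$ entries. On vectors with entries in $I$, the function $\psi$ coincides with the potential truncated at $D$. Lemma~\ref{lem:lip} and the bound $\psi(\z^I)\le mD$ thus give $\psi(\z^I)\le\psi(\bar\z)+Dn_I$.

Exactly one interval of $\Gamma_r$ contains $p_m$, and its term $-\Phi$ cancels the leading $\Phi$ in $G_r$. Since $\gamma\le2$, we obtain
\begin{equation}\label{eq:G}
G_r\le(M+2D)\sum_{I\in\Gamma_r}n_I+2\min\{D,1\}\,\theta(\x).
\end{equation}

It remains to sum $n_I$ over all intervals $I=\{f,\dots,l\}$ of length $h'$. For $i\le m$ put $a_i=p_m-p_i$ and $b_i=p_{c-i+1}-p_m$. Then $a_i+b_i=g_i$ and $b_i\ge g_m$. There are four kinds of interval.
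\begin{itemize}
\item If $l<p_m$, then $n_I\le\#\{i\le m:p_i\in I\}$. These intervals contribute at most $\sum_i\min\{a_i,h'\}$.
\item If $f\le p_m\le l$, then $n_I\le\#\{i\le m:p_i<f\}+\#\{i\le m:p_{c-i+1}>l\}$. These contribute at most $\sum_i(\min\{a_i,h'\}+\min\{b_i,h'\})$.
\item There are $g_m$ intervals with $p_m<f\le p_{c-m+1}$. They contribute at most $mg_m$.
\item If $f>p_{c-m+1}$, then $n_I\le\#\{i\le m:p_{c-i+1}\in I\}$. These contribute at most $\sum_i\min\{b_i-g_m,h'\}$.
\end{itemize}
Consequently,
\[
\sum_In_I\le\sum_{i=1}^m\Big(2\min\{a_i,h'\}+\min\{b_i,h'\}+g_m+\min\{b_i-g_m,h'\}\Big)
\le\sum_{i=1}^m\min\{2g_i,\ g_m+4h'\}.
\]
Now $1/h'\le\rho/M$, and $g_m/h'+4\le2\rho$ because $g_m\le M$. Hence
\[
\frac1{h'}\sum_In_I\le\frac{2\rho}M\sum_{i=1}^m\min\{g_i,M\}\le\frac{2\rho}M\,\theta(\x).
\]
Averaging~\eqref{eq:G} over $r$ gives the second term of~\eqref{eq:alpha}. \hfill$\blacksquare$

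\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

Fix $\x$ and let $B=U(\x)+\alpha_{h'}P(\x)\ge0$. Each label lies in exactly $h'$ intervals, so Lemma~\ref{lem:clique} gives
\[
\sum_I\big(F'(I)-F\big)=h'\big(U(\x)-U(\hat\x)\big)+\sum_\cl\omega_\cl\sum_I\big(\Phi'_\cl(I)-\Phi_\cl\big)\le h'(B-F).
\]
Only the $h+h'-1\le hh'$ intervals that meet $\Lab$ contribute. If $F>B$, one of them has $F'(I)\le F-(F-B)/h$. By Propositions~\ref{prop:over} and~\ref{prop:graph}, after $T$ rounds we have $E(\hat\x)-B\le F-B\le e^{-T/h}F_0$, where $F_0$ is the initial objective.

Let $Q$ be the product of the denominators of $\alpha_{h'}$, the unary potentials, the weights, and $\tau(1),\dots,\tau(h-1)$. Then $Q(E(\hat\x)-B)$ is an integer. After $T=\lceil h\ln(QF_0+2)\rceil$ rounds it is less than $1$, so $E(\hat\x)\le B$. This $T$ is polynomial and does not depend on $\x$. Every charge is either $M$ or of the form $\psi(\z_\cl)/(c-m+1)$, so all capacities have polynomial bit length. \hfill$\blacksquare$

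\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

This is the reduction of~\cite{MNRS,EVW}, with the decoding of~\cite{KKMO}. We give it in full because those results are stated for metrics or for problems that contain the not-equal predicate.

\paragraph{Tools.} A unique game is a bipartite graph with a permutation $\pi_{uv}$ of $[R]$ on each edge $uv$. An assignment $\sigma$ satisfies the edge if $\pi_{uv}(\sigma(v))=\sigma(u)$. The conjecture states that for each $\varepsilon>0$ there is an $R$ for which it is NP-hard to distinguish games in which a $1-\varepsilon$ fraction of the edges can be satisfied from those in which at most an $\varepsilon$ fraction can.

For a function $H$ on a finite product probability space $\Omega^R$, let $H=\sum_JH_J$ be its orthogonal (Efron--Stein) decomposition. Define $\mathrm{Inf}^{\le b}_i(H)=\sum_{J\ni i,|J|\le b}\|H_J\|_2^2$ and $\mathrm{Stab}_\varrho(H)=\sum_J\varrho^{|J|}\|H_J\|_2^2$. Each influence is convex in $H$. For $[0,1]$-valued $H$, each influence is at most $1$ and their sum is at most $b$. The stability is non-decreasing in $\varrho\in[0,1]$. It equals $\Ex H(\xi)H(\xi')$, where $\xi'$ resamples each coordinate of $\xi$ independently with probability $1-\varrho$.

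We use the Majority Is Stablest theorem~\cite{MOO}: \emph{for every finite probability space $\Omega$, $\varrho\in[0,1)$ and $\delta>0$, there are $b,\zeta>0$, independent of $R$, with the following property. If $H:\Omega^R\to[0,1]$ has mean $p$ and $\mathrm{Inf}_i^{\le b}(H)\le\zeta$ for all $i$, then $\mathrm{Stab}_\varrho(H)\le\Pr[Z\le t,Z'\le t]+\delta$. Here $Z,Z'$ are $\varrho$-correlated standard Gaussians and $\Pr[Z\le t]=p$.}

For an integer $N\ge2$, take $\varrho=\cos(\pi/2N)$ and $\eta=2/N^2\ge1-\varrho$. As in~\cite{KO}, let $Z_j=Z_0\cos(j\pi/2N)+Z_N\sin(j\pi/2N)$, where $Z_0,Z_N$ are independent standard Gaussians. A union bound gives $p(1-p)=\Pr[Z_0\le t<Z_N]\le N\Pr[Z_0\le t<Z_1]$. So any $H$ as in the theorem satisfies
\begin{equation}\label{eq:mis}
p-\mathrm{Stab}_{1-\eta}(H)\ge p(1-p)/N-\delta .
\end{equation}

\paragraph{A Gap Instance.} Let $\Lambda_a$ be the support of $\mu_a$, and suppose that no random map as in the lemma exists. By the separating hyperplane theorem, there are rational weights $\omega_j\ge0$ such that
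\[
\mathrm{opt}:=\min_{\phi:\ \phi(a)\in\Lambda_a}\ \sum_j\omega_j\vartheta_j(\phi)\ >\ \alpha\cdot\mathrm{lp},
\qquad\text{where }\mathrm{lp}:=\sum_j\omega_j\Ex_{\nu_j}\vartheta_j .
\]
Put $W=CmM\sum_j\omega_j$. We will choose $N$ large, then $\delta$ small, and then $\varepsilon$ small. We take $b,\zeta$ that work for all the spaces $(\Lambda_a,\mu_a)$.

\paragraph{The Reduction.} Given a game, create a variable $(v,a,\xi)$ for each right vertex $v$, each $a\in A$ and each $\xi\in\Lambda_a^R$. Restrict its label to $\Lambda_a$. Write $(\xi\circ\pi)_i=\xi_{\pi(i)}$. Sample a left vertex $u$ with probability proportional to its degree, and independent random edges $uv_1,\dots,uv_C$. The energy is the expected sum of the following terms.
\begin{enumerate}
\item For each test $j$, on the tuple $(a_t)_t$, draw $(\xi^t)_t$ from $\nu_j^{\otimes R}$. Apply $\omega_j\vartheta_j$ to the variables $(v_t,a_t,\xi^t\circ\pi_{uv_t})$.
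\item For each $a\in A$, draw $\xi$ from $\mu_a^{\otimes R}$, and resample each coordinate with probability $\eta$ to get $\xi'$. Apply the pairwise potential $WN\tau$ to $(v_1,a,\xi\circ\pi_{uv_1})$ and $(v_2,a,\xi'\circ\pi_{uv_2})$.
\end{enumerate}
This energy has polynomial size. To express it as a TMCM, replace each variable by $C$ copies, joined by a clique of weight larger than $\mathrm{opt}$. Give labels outside the list a unary cost larger than $\mathrm{opt}$, and all other labels cost zero. Any labeling of energy at most $\mathrm{opt}$ then respects the lists and is constant on the copies. A term $\theta$ uses the $t$-th copy of its $t$-th argument. A term $\tau$ becomes a clique on copies $1,\dots,m$ of its first argument and copies $m+1,\dots,2m$ of its second, with its weight divided by $m$.

\paragraph{Completeness.} Suppose that $\sigma$ satisfies a $1-\varepsilon$ fraction of the edges. Give $(v,a,\xi)$ the label $\xi_{\sigma(v)}$. With probability at least $1-C\varepsilon$, all sampled edges are satisfied, and then every term reads coordinate $\sigma(u)$. So the energy is at most $\mathrm{lp}+2W|A|M/N+O(\varepsilon)$, where the implied constant does not depend on $R$.

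\paragraph{Soundness.} Suppose that no assignment satisfies more than an $\varepsilon$ fraction of the edges. Fix a labeling that respects the lists. Let $H_{v,a,y}(\xi)$ indicate that $(v,a,\xi)$ has label $y$, and let $\bar H_{u,a,y}(\xi)=\Ex_vH_{v,a,y}(\xi\circ\pi_{uv})$, averaged over the edges at $u$. Call $u$ \emph{influential} if $\mathrm{Inf}_i^{\le b}(\bar H_{u,a,y})>\zeta$ for some $a,y,i$.

Assign such an $i$ to each influential $u$. By convexity, at least a $\zeta/2$ fraction of the edges at $u$ have $\mathrm{Inf}^{\le b}_{\pi_{uv}^{-1}(i)}(H_{v,a,y})\ge\zeta/2$. For each $v$, at most $2b|A|h/\zeta$ coordinates have influence at least $\zeta/2$ on some $H_{v,a,y}$. Assign a random one of them to $v$, if there is one. In expectation, this satisfies at least a $\zeta^2/(4b|A|h)$ fraction of the edges at influential vertices. Hence, for small $\varepsilon$, the sampled $u$ is influential with probability at most $\delta$.

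Condition on a vertex $u$ that is not influential. Let $p_{a,y}$ be the mean of $\bar H_{u,a,y}$. Let $\phi(a)$ maximize $p_{a,y}$ over $y$, and put $\epsilon_a=1-p_{a,\phi(a)}$. A sampled variable with index $a$ has a label other than $\phi(a)$ with probability $\epsilon_a$. So the terms of the first kind cost at least $\mathrm{opt}-W\sum_a\epsilon_a$. Since $\tau\ge1$ on distinct labels, \eqref{eq:mis} shows that the term of the second kind for $a$ costs at least
\[
WN\sum_y\big(p_{a,y}-\mathrm{Stab}_{1-\eta}(\bar H_{u,a,y})\big)\ge W\sum_yp_{a,y}(1-p_{a,y})-WNh\delta\ge W\epsilon_a-WNh\delta .
\]
The energy is therefore at least $(1-\delta)(\mathrm{opt}-WN|A|h\delta)$.

For suitable $N,\delta,\varepsilon$, this exceeds $\alpha$ times the completeness bound. An $\alpha$-approximation would then distinguish the two kinds of game, which is a contradiction. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

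Suppose that there is a polynomial-time $\alpha$-approximation. Put $\beta=\alpha/\kappa$ and $\lambda=\tau(s)/M\le1$. Let $q$ be a large integer. All asymptotic notation refers to $q\to\infty$ with the other parameters fixed.

\paragraph{The Template.} Take $q^2+2q+C$ \emph{groups}, each consisting of $s+1$ consecutive labels, at distance at least $M$ from each other. Labels in different groups then have $\tau$-distance $M$. The \emph{offset} of a label is its position $0,\dots,s$ in its group. Let $A$ be the family of non-empty subsets of the union of the groups, and let $\mu_S$ be uniform on $S$. Write $B+y$ for $B\cup\{y\}$.

For each $B\in A$ and all distinct labels outside $B$ in the groups, include the following tests: $\theta$ on $(B+y_1,\dots,B+y_C)$, $\tau$ on $(B+y,B+y')$, and $\tau$ on $(B,B+y)$. The distribution $\nu_j$ first gives all arguments the same uniform element of $B$. With probability $1/(|B|+1)$, it then switches every enlarged set to its added label. The marginals are uniform, as required.

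We have $\max_{i,j}\tau(x_i-x_j)\le\theta(\x)\le mM$. Lemma~\ref{lem:round} therefore gives a random map with $\phi(S)\in S$ such that
\begin{align}
\Ex\max_{i,j}\tau\big(\phi(B+y_i)-\phi(B+y_j)\big)&\le\alpha mM/|B|,\label{eq:far}\\
\Ex\,\tau\big(\phi(B+y)-\phi(B+y')\big)&\le\alpha\,\tau(y-y')/|B|,\label{eq:near}\\
\Pr[\phi(B)\ne\phi(B+y)]&\le\alpha M/|B|.\label{eq:stable}
\end{align}
This family of inequalities is invariant under permutations $\pi$ of the groups that keep offsets fixed. Replace $\phi$ by $S\mapsto\pi^{-1}\phi(\pi S)$ for a uniformly random $\pi$. The law of $\phi$ is then invariant under these permutations as well.

Let $\mathcal T=\{\emptyset,\{0\},\{s\},\{0,s\}\}$. A group has \emph{type} $T\in\mathcal T$ in a set $S$ if $T$ is the set of its offsets that occur in $S$. Fix a set $B_0$ in which groups $1,\dots,C$ have type $\emptyset$, $q^2$ groups have type $\{0,s\}$, $q$ have type $\{0\}$, and $q$ have type $\{s\}$. Put $n=|B_0|=2q^2+2q$.

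For $\mathbf t\in\mathcal T^C$, let $S(\mathbf t)$ be obtained from $B_0$ by giving each group $i\le C$ the type $t_i$. Let $\phi_i(\mathbf t)$ be the offset of $\phi(S(\mathbf t))$ if this label lies in group $i$, and $\bot$ otherwise.

\paragraph{Step 1: The groups do not interact.} We claim that
\begin{equation}\label{eq:local}
\Pr[\phi_i(\mathbf t)\ne\phi_i(\mathbf t')]=o(1/n)\qquad\text{whenever }t_i=t'_i .
\end{equation}
If $t_i=\emptyset$, both values are $\bot$. Otherwise, let $\mathcal Z$ be the event $\phi(S(\mathbf t))\ne\phi(S(\mathbf t'))$. The two sets are linked by at most $2C$ insertions and deletions, through supersets of $B_0$. So $\Pr[\mathcal Z]\le2C\alpha M/n$ by~\eqref{eq:stable}.

At least $q$ groups $j>C$ have type $t_i$, and swapping $i$ with such a $j$ fixes both sets. The events ``$\mathcal Z$ holds and $\phi(S(\mathbf t))$ lies in group $j$'' are disjoint, and by symmetry each is as likely as the corresponding event for group $i$. The latter thus has probability at most $\Pr[\mathcal Z]/q$. The same holds with $S(\mathbf t')$ in place of $S(\mathbf t)$. If $\phi_i(\mathbf t)\ne\phi_i(\mathbf t')$, one of these two events occurs. This proves~\eqref{eq:local}.

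Let $X_i(T)$ be $\phi_i(\mathbf t)$ for the vector with $t_i=T$ and all other entries $\emptyset$. The number of pairs $\mathbf t,\mathbf t'$ does not depend on $q$. So there is an event $\mathcal G$ of probability $1-o(1/n)$ on which $\phi_i(\mathbf t)=X_i(t_i)$ for all $i$ and $\mathbf t$.

Call $i\le C$ \emph{active} if $X_i(T)\ne\bot$ for some $T$. On $\mathcal G$, at most one index is active. Otherwise, for a suitable $\mathbf t$, the label $\phi(S(\mathbf t))$ would lie in two groups.

\paragraph{Step 2: A clique pays for all $C$ groups.} Define a distance $\Delta$ on $\{0,s,\bot\}$ by $\Delta(0,s)=\lambda$ and $\Delta(0,\bot)=\Delta(s,\bot)=1$. Let $T\subset T'$ be types that differ in one offset. Take $B=S(T,\dots,T)$, and let $y_i$ be the label of group $i$ with that offset.

Group $i$ has type $T'$ in $B+y_i$, and type $T$ in $B+y_j$ for $j\ne i$. On $\mathcal G$, the maximum in~\eqref{eq:far} is therefore at least
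\[
M\max_i\Delta\big(X_i(T),X_i(T')\big)=M\sum_{i=1}^C\Delta\big(X_i(T),X_i(T')\big).
\]
The equality holds because only an active index contributes. By symmetry the $C$ summands have the same mean, and each is at most $1$. Writing $X=X_1$, we deduce from~\eqref{eq:far} that
\begin{equation}\label{eq:insert}
n\,\Ex\,\Delta\big(X(T),X(T')\big)\le\beta+o(1).
\end{equation}

\paragraph{Step 3: How often a group is selected.} Let $J_0$, $J_s$ and $J$ be the indicators that $X(\{0\})$, $X(\{s\})$ and $X(\{0,s\})$, respectively, differ from $\bot$. We claim that
\begin{equation}\label{eq:three}
n\,\Ex(J_0+J_s)\le2\beta+o(1),\qquad n\,\Ex J\ge2-o(1),\qquad n\,\Ex|J_0-J_s|\le\frac{\alpha s}M .
\end{equation}
The first bound is~\eqref{eq:insert} with $T=\emptyset$.

For the second, let $S=S(\{0,s\},\emptyset,\dots,\emptyset)$. If $\phi(S)=y$, then $\phi(S\setminus\{y\})\ne\phi(S)$. So by~\eqref{eq:stable} each label of $S$ is selected with probability at most $\alpha M/n$. The $2q$ labels in groups of type $\{0\}$ or $\{s\}$ thus have total probability $o(1)$. The other $q^2+1$ groups that meet $S$ are equally likely by symmetry. Hence $\Ex J=(1-o(1))/(q^2+1)$.

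For the third, add one label of group $1$ to $B_0$, and move its offset from $0$ to $s$ in unit steps. If the selected label enters or leaves group $1$ in some step, the distance in~\eqref{eq:near} is $M$. So this happens with probability at most $\alpha/(Mn)$ in each step. A union bound over the $s$ steps completes the proof of~\eqref{eq:three}.

\paragraph{Step 4: One of the two labels must be given up.} For every outcome,
\begin{equation}\label{eq:point}
\Delta\big(X(\{0\}),X(\{0,s\})\big)+\Delta\big(X(\{s\}),X(\{0,s\})\big)\ge2J-J_0-J_s+\lambda J_0J_s .
\end{equation}
If $J_0J_s=0$, this holds because the two distances are at least $J-J_0$ and $J-J_s$. If $J_0=J_s=1$, then $X(\{0\})=0$ and $X(\{s\})=s$. The left-hand side is then $\lambda$ or $2$, and the right-hand side is at most $\lambda$.

Multiply~\eqref{eq:point} by $n$, take expectations, apply~\eqref{eq:insert} and~\eqref{eq:three}, and let $q\to\infty$. If we discard the last term of~\eqref{eq:point}, we get $2\beta\ge4-2\beta$, so $\beta\ge1$. If we keep it and use $J_0J_s=\frac12(J_0+J_s-|J_0-J_s|)$, we get
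\[
2\beta\ge4-\Big(1-\frac\lambda2\Big)2\beta-\frac\lambda2\cdot\frac{\beta\kappa s}M,
\qquad\text{that is,}\qquad
\beta\ge1+\frac{\beta\lambda}4\Big(1-\frac{\kappa s}{2M}\Big).
\]
Together these give $\beta\ge1+\frac\lambda4\max\{0,1-\frac{\kappa s}{2M}\}$. Multiplying by $\kappa$ proves the proposition. \hfill$\blacksquare$

\end{document}
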